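# Sharp Regret for Tracking the Best of Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who plays a $K$-armed bandit for $T$ rounds while the mean rewards change in an arbitrary way that is fixed in advance. She is compared with the best sequence of arms having at most $S$ constant stretches. The standard bounds on her minimax regret are $\Omega(\sqrt{SKT})$ and $O(\sqrt{SKT\log(KT/S)})$. We remove the logarithm whenever $K$ and $T/(SK)$ exceed fixed powers of $\log(T/S)$. If, in addition, $S\to\infty$ and individual observations are weakly informative, we determine the leading constant: the minimax regret is $(1+o(1))\sqrt{SKT/2}$. Piecewise-stationary Bernoulli rewards are already this hard.

The optimal policy gives the arms small grants of sampling credit, which then grows or vanishes like a branching population. The advantage that an arm accumulates before it is noticed has an approximately exponential tail bound, however that advantage is spread over time.

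*Keywords:* Nonstationary bandits, switching regret, minimax constants, weak signals, branching processes, quickest detection

## 1. Introduction

A learner repeatedly selects one of $K$ arms and sees only the reward of the arm she selects. The arms change over time, so one that she rejected long ago may now be the best. She can find out only by trying it again, and most such trials are wasted. She must therefore decide how much to spend on re-examining inferior arms, and how quickly to abandon a re-examination that is going badly.

This problem arises, for example, on a platform that promotes one item from a large catalogue while tastes shift. Two features of that setting guide our analysis. (i) The number of alternatives is large. (ii) Their mean rewards differ by much less than the noise in one observation.

We obtain three results.

First, when both features are present and the number $S$ of stretches is large, the minimax regret is asymptotic to $\sqrt{SKT/2}$.

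Second, the upper bound allows the means to move arbitrarily in every round, whereas the lower bound uses means that change fewer than $S$ times. The adversarial and piecewise-stationary problems thus have the same leading constant.

Third, feature (i) alone is enough to remove the logarithmic factor from the classical upper bound. For arbitrary rewards in $[0,1]$, our policy has regret at most $2.26\sqrt{SKT}$ in the limit.

The constant has a simple interpretation. Suppose the learner spends $s$ units of reward per round on re-examination. An improved arm then gains about $K/(8s)$ over her before she notices it. Her total regret is about
$$sT+\frac{SK}{8s},$$
whose minimum over $s$ is $\sqrt{SKT/2}$. The difficulty is to achieve this trade-off without knowing the size or timing of the improvement, against a benchmark that also moves, and with only one pull per round.

Throughout, the environment does not react to the learner, and the learner knows $S$. Our results do not cover fixed $K$ with $T\to\infty$. Without weak signals, we determine the order of the regret but not its constant.

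## 2. Related Literature

Our work connects the literature on nonstationary bandits with the literature on exact asymptotics in sequential learning.

Auer et al. (2002) introduced the bandit tracking problem. Their algorithm Exp3.S, which uses the weight sharing of Herbster and Warmuth (1998), has regret $O(\sqrt{SKT\log(KT)})$. Audibert and Bubeck (2010) and Neu (2015) give high-probability bounds with $\log(KT/S)$ as the logarithmic factor. The usual lower bound $\Omega(\sqrt{SKT})$ concatenates $S$ stationary instances. For $S=1$ the logarithm was removed by Audibert and Bubeck (2010). Restarting their algorithm on a fixed schedule does not settle the tracking problem, because the switching times are unknown.

For piecewise-stationary rewards, Garivier and Moulines (2011) analyze discounted and sliding-window indices. Liu et al. (2018) and Besson et al. (2022) combine forced exploration with change detection. Auer et al. (2019) and Wei and Luo (2021) dispense with knowledge of $S$. These guarantees all contain logarithmic factors, and we know of no earlier determination of a leading constant.

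With full information and a fixed comparator, the asymptotic minimax regret is $\sqrt{(T/2)\log K}$ (Cesa-Bianchi et al., 1997). With bandit feedback and a fixed comparator, Zimmert and Lattimore (2019) obtain $\sqrt{2KT}+O(K)$. Stationary bandits with weak signals are studied by Fan and Glynn (2021), Kuang and Wager (2024) and Adusumilli (2025). We use a similar scaling but work directly in discrete time.

Several of our tools have classical antecedents:

- Repeated tests with a small initial stake underlie the procedure of Page (1954). Our lower bound uses a change time with the geometric prior of Shiryaev (1963).
- Our credits resemble the birth-and-death urn of Ivanova et al. (2000). Their survival probability is a form of the approximation of Haldane (1927). We bound it by a backward recursion, as is customary for branching processes in varying environments (Agresti, 1975).
- We limit total credit through a noisy threshold, an idea taken from the sparse vector technique of differential privacy (Dwork and Roth, 2014).
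- We give preferential treatment to arms that have done well before, as do Bousquet and Warmuth (2002).

Section 3 formulates the problem. Section 4 states the main theorem and the lower bound. Section 5 constructs the policy and states its guarantees, and Section 6 concludes. The proofs are in the Appendix.

## 3. Model Description

### 3.1 The Reward Process

Before play begins, an *environment* assigns to each round $t\le T$ and arm $j\le K$ a distribution on $[0,1]$ with mean $\mu_{t,j}$. In round $t$ the learner chooses an arm $A_t$, using her past observations and her own randomization. She receives an independent draw from the corresponding distribution.

The environment has *signal strength at most* $\omega\in(0,1]$ if
$$|\mu_{t,i}-\mu_{t,j}|\le\omega\qquad\text{for all }t,i,j.$$
This condition places no restriction on the common level of the means, which may jump in every round. For $\omega=1$ it is vacuous. Since the distributions may be point masses, that case contains the adversarial bandit problem with an oblivious adversary.

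### 3.2 The Minimax Problem

A *comparator* is a sequence of arms $i_1,\dots,i_T$ consisting of at most $S$ constant stretches. The regret of a policy is
$$R_S:=\max_{(i_t)}\ \sum_{t=1}^T\mu_{t,i_t}-\mathbb E\sum_{t=1}^T\mu_{t,A_t}.$$
Let $V(\omega)$ be the infimum over policies of the supremum of $R_S$ over environments of signal strength at most $\omega$.

Define $V^{\rm ps}(\omega)$ in the same way, but allow only Bernoulli environments whose mean vector is constant on each of at most $S$ intervals. In such an environment the comparator can play a best arm in every round, so $R_S$ is the dynamic regret. Clearly $V^{\rm ps}(\omega)\le V(\omega)$.

We use the scales
$$\ell:=T/S,\qquad v:=\sqrt{K/\ell},\qquad U:=\sqrt{K\ell},$$
which satisfy $vT=SU=\sqrt{SKT}$ and $vU=K$. Here $\ell$ is the average length of a stretch, $v$ is the order of the regret per round, and $U$ is the order of the regret per stretch. Logarithms are natural.

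## 4. Asymptotic Analysis

### 4.1 The Regime and the Main Result

We consider a sequence of problems $(K,S,T,\omega)$.

**Assumption 1** (Many Arms, Long Stretches). *We have $\ell\to\infty$, $K\ge(\log\ell)^{26}$ and $\ell\ge K(\log\ell)^{10}$.*

This holds, for instance, if $K\to\infty$ and $\ell=K^p$ for any fixed $p>1$. We have not optimized the exponents.

**Assumption 2** (Weak Signals). *We have $\omega\to0$ and $\omega/v\to\infty$.*

The first condition says that one observation carries little information about which arm is better. The second says that the permitted gaps are large enough to be learned within a stretch. Some condition of this kind is necessary, since every policy has regret at most $\omega T$.

**Theorem 1** (Minimax Regret). *Let $S\to\infty$ and let Assumption 1 hold.*

*(i) Under Assumption 2,*
$$V^{\rm ps}(\omega)=(1+o(1))\sqrt{SKT/2}\qquad\text{and}\qquad V(\omega)=(1+o(1))\sqrt{SKT/2}.$$

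*(ii) With no restriction on the signal strength, eventually*
$$\Big(\tfrac1{\sqrt2}-o(1)\Big)\sqrt{SKT}\ \le\ V^{\rm ps}(1)\ \le\ V(1)\ \le\ 2.26\sqrt{SKT}.$$

The theorem follows from Proposition 1 and Theorem 2 below.

### 4.2 A Least Favorable Environment

**Proposition 1** (Lower Bound). *If $K\to\infty$, $S\to\infty$ and $\omega/v\to\infty$, then*
$$V^{\rm ps}(\omega)\ge(1-o(1))\sqrt{SKT/2}.$$

In the construction, most arms have mean $1/2$ and the best arm has mean $1/2+d$. After a geometric waiting time, one randomly chosen arm rises to $1/2+2d$. The construction then repeats with $d$ doubled.

Placing the incumbent halfway between the two levels makes both exploration and delay costly. The memoryless waiting time prevents the learner from ever suspending her search.

## 5. An Asymptotically Optimal Policy

In this section $K$ and $\ell$ satisfy the inequalities of Assumption 1, $\ell$ exceeds a sufficiently large absolute constant, and $v\le\omega\le1$. All constants in $O(\cdot)$ are absolute.

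The parameters that affect only lower-order terms are
$$\alpha:=\frac1{\log\ell},\quad \varepsilon:=\alpha^4,\quad \delta:=\alpha^{15},\quad \eta:=\frac1{\alpha^2U},\quad n:=\lceil\alpha^{-18}\rceil,\quad W:=\lceil\ell/\alpha\rceil .$$
The leading constant is governed by
$$\bar x:=\min\{4,9\omega\},\qquad B:=\bar x^{-1/2},\qquad \chi:=\frac{e^{\bar x/2}-1-\bar x/2}{\bar x^2},$$
$$\Gamma:=\frac{(B+\frac12)\,\chi\bar x}{1-e^{-B\bar x}}=\Big(1+\frac{\sqrt{\bar x}}2\Big)\,\chi\,\frac{\sqrt{\bar x}}{1-e^{-\sqrt{\bar x}}},\qquad q:=\frac{\sqrt\Gamma\,v}{K(B+\frac12)}.$$
Each factor in the second expression for $\Gamma$ increases with $\bar x$. Hence $1/8\le\Gamma<1.27$, and $\Gamma\to1/8$ as $\omega\to0$.

We record the following consequences of these choices:
$$K\ge\alpha^{-26},\quad v\le\alpha^5,\quad \eta\le\alpha^{24}v,\quad B\eta\le\alpha^{24},\quad Kq\le\varepsilon,\quad \bar x\ge v,\quad \chi\bar x\ge1.09\,\omega. \tag{1}$$
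The last inequality holds because $\chi\ge1/8$, and because $\chi\bar x=(e^2-3)/4>1.09$ when $\bar x=4$.

### 5.1 A Tracking Subroutine

A *tracker* for $N\le K$ experts keeps a probability vector $p$, initially uniform, and runs for at most $W$ rounds. In each round it is served with conditional probability $\varepsilon$. When served, it draws $j\sim p$ and observes a loss $\Lambda\in[0,1]$. It then sets
$$w_j=\frac{p_j^2}{p_j+\beta\Lambda},\qquad w_k=p_k\ \ (k\ne j),\qquad p\leftarrow\Big(1-\frac1W\Big)\frac{w}{\sum_kw_k}+\frac1{NW}\mathbf 1,$$
where $\beta:=\sqrt{\log\ell/(\varepsilon NW)}$. When it is not served, $p$ is unchanged.

This is a variant of the implicit-exploration tracker of Neu (2015). Let $l_{t,j}$ be the conditional mean loss of expert $j$ in round $t$. It may depend on the past.

**Lemma 1** (Tracker). *Fix an expert $i$ and a round $r$, both determined by the history before round $r$. With conditional probability at least $1-\ell^{-4}$, every round $t\ge r$ of the run satisfies*
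$$\sum_{u=r}^t\big(\langle p_u,l_u\rangle-l_{u,i}\big)\le13\,\alpha^{-3}\sqrt{N\ell}.$$

### 5.2 The Credit Policy

The policy divides time into *seasons*. A season starts with an empty *shortlist* of $n$ slots and two fresh trackers. For both trackers, the loss is one minus the reward.

- The *wide* tracker has the $K$ arms as its experts.
- The *narrow* tracker has $n+1$ experts. Expert $0$ draws an arm from the wide tracker's distribution. Expert $k\ge1$ plays the arm in slot $k$, and imitates expert $0$ while that slot is empty.

Each arm $j$ also holds a *credit* $c_j\ge0$. Credits are zero at time $1$ and carry over between seasons. Write $C=\sum_jc_j$, and let $Y$ denote the observed reward minus $1/2$. Every round has four steps.

**Step 1 (Play).** Exactly one of the following modes is drawn.

| Mode | Probability | Arm pulled | Update |
|---|---|---|---|
| Wide | $\varepsilon$ | From the wide tracker | Update the wide tracker |
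| Narrow | $\varepsilon$ | From the narrow tracker | Update the narrow tracker; multiply all credits by $1-\eta Y/\varepsilon$ |
| Trial of $j$ | $c_j$, for each $j$ | $j$ | $c_j\leftarrow(c_j+\eta Y)^+$ |
| Grant to $j$ | $q$, for each $j$ | From the narrow tracker | $c_j\leftarrow c_j+B\eta$ |
| Idle | The remainder | From the narrow tracker | None |

**Step 2 (Levy).** With probability
$$\pi(C):=\min\big\{1,\ \exp\big((C-1+5\varepsilon)/\alpha^5\big)\big\},$$
all credits are multiplied by $1-\varepsilon$.

**Step 3 (Admission).** Every arm with $c_j\ge\delta$ is *admitted*. Its credit is set to zero, and it takes an empty slot if one remains. An arm may be admitted more than once.

**Step 4 (Renewal).** The season ends if it has lasted $W$ rounds or has seen at least $n$ admissions.

These probabilities are well defined. By (1), Step 1 raises $C$ by at most $\varepsilon/2$, and a levy is certain once $C\ge1-5\varepsilon$. Since $(1-\varepsilon)(1-4.5\varepsilon)\le1-5\varepsilon$, every round starts with
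$$C\le1-5\varepsilon\qquad\text{and}\qquad\max_jc_j<\delta. \tag{2}$$

**Remark 1.** The credits do the work that determines the constant, and the other components support them. The levy keeps the demand for trials within one pull per round. The shortlist ensures that an arm need not be discovered twice in a season. The wide tracker gives a crude bound on how far any arm can get ahead, which limits the number of levies that matter.

### 5.3 Performance Guarantee

Let $y_{t,j}:=\mu_{t,j}-1/2$. Let $a_t$ and $b_t$ be the conditional means of $Y$ in round $t$ when the arm is drawn from the wide and the narrow tracker, respectively. Let $c_{t,j}$ be the credit of arm $j$ at the start of round $t$. The conditional expected regret against arm $i$ in that round is
$$(1-\varepsilon)(y_{t,i}-b_t)+\varepsilon(y_{t,i}-a_t)-\sum_jc_{t,j}(y_{t,j}-b_t). \tag{3}$$

We assign to each levy the *size* $\lambda:=\eta^{-1}\log\frac1{1-\varepsilon}$. A levy affects an arm's credit roughly as a shortfall of $\lambda$ against the narrow tracker would. The next lemma shows that the learner recovers almost all of this amount.

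**Lemma 2** (Cost of Credit). *Let $Q_{\rm tot}$ be the total size of all levies, and let $M$ be the number of admissions. Then*
$$\mathbb E\sum_{t=1}^T\sum_jc_{t,j}(y_{t,j}-b_t)\ \ge\ -\big(\sqrt\Gamma+2\alpha^6\big)vT+(1-7\varepsilon)\,\mathbb E\,Q_{\rm tot}+\frac\delta\eta\,\mathbb E\,M .$$

Now fix a comparator. A *piece* is a nonempty intersection of a season with one of the comparator's stretches. Put $H:=14\alpha^{-3}U$.

**Proposition 2** (Gain on a Piece). *Consider a piece with comparator arm $i$. Let $G$ be the sum of $y_{t,i}-b_t$ over the piece, and let $Q$ be the total size of its levies. Conditionally on the history before the piece,*
$$\mathbb E\big[(G-\min\{Q,H\})^+\big]\le\big(\sqrt\Gamma+O(\alpha)\big)\,U .$$

This is the central estimate. Its proof measures time by the arm's accumulated advantage, net of levies, rather than by rounds. On that clock, the probability that the arm has not been admitted decays exponentially, with scale $\sqrt\Gamma\,U$. This is also where we use the fact that the environment is fixed in advance.

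**Theorem 2** (Upper Bound). *In every environment of signal strength at most $\omega$, the credit policy satisfies*
$$R_S\le\big(2\sqrt\Gamma+O(1/\log\ell)\big)\sqrt{SKT}.$$

## 6. Conclusion

We have shown that, with many arms, the minimax regret for tracking the best arm has order $\sqrt{SKT}$ with no logarithmic factor. With weak signals, its leading constant is $1/\sqrt2$, both for arbitrary oblivious environments and for piecewise-stationary ones.

Three questions remain. The first is the exact constant for unrestricted signals, which Theorem 1 places between $0.707$ and $2.26$. In that case a single observation can decide a trial, so the discreteness of the observations matters. The second is whether the logarithm can also be removed outside the range of Assumption 1. The third is what constant is attainable when $S$ is unknown.

Our error terms decay slowly, and the parameters were chosen to keep the proofs short. We make no claim about the policy's performance at moderate problem sizes.

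## References

Adusumilli, K. (2025). Risk and optimal policies in bandit experiments. *Econometrica*.

Agresti, A. (1975). On the extinction times of varying and random environment branching processes. *J. Appl. Probab.* 12.

Audibert, J.-Y., S. Bubeck (2010). Regret bounds and minimax policies under partial monitoring. *JMLR* 11.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Auer, P., P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Besson, L., E. Kaufmann, O.-A. Maillard, J. Seznec (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR* 23.

Bousquet, O., M. Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *JMLR* 3.

Cesa-Bianchi, N., Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth (1997). How to use expert advice. *J. ACM* 44.

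Dwork, C., A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.

Fan, L., P. Glynn (2021). Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.

Garivier, A., P. Ménard, G. Stoltz (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.

Garivier, A., E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.

Haldane, J. B. S. (1927). A mathematical theory of natural and artificial selection, Part V. *Proc. Cambridge Philos. Soc.* 23.

Herbster, M., M. Warmuth (1998). Tracking the best expert. *Machine Learning* 32.

Ivanova, A., W. Rosenberger, S. Durham, N. Flournoy (2000). A birth and death urn for randomized clinical trials: Asymptotic methods. *Sankhyā B* 62.

Kuang, X., S. Wager (2024). Weak signal asymptotics for sequentially randomized experiments. *Management Science*.

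Leinster, T., S. Willerton (2013). On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata* 164.

Liu, F., J. Lee, N. Shroff (2018). A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8.

Wei, C.-Y., H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Zimmert, J., T. Lattimore (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## Appendix: Proofs

The proof of Proposition 1 uses the following inequality. The quantity $1+Z/2$ in its proof is the *magnitude* of an interval of length $Z$ (Leinster and Willerton, 2013).

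**Lemma 3.** *If $z_1\le\dots\le z_\Delta$ lie in an interval of length $Z$, then*
$$\sum_{r\le t}e^{-(z_t-z_r)}\ge\frac{\Delta^2}{2+Z}.$$

**Proof of Lemma 3.** Take the interval to be $[0,Z]$. The kernel $e^{-|x-y|}$ is positive semidefinite, because its Fourier transform is positive.

Let $w$ be half the sum of Lebesgue measure on $[0,Z]$ and unit masses at the two endpoints. Direct integration gives $\int e^{-|x-y|}\,w(dy)=1$ for every $x\in[0,Z]$, and $w$ has total mass $1+Z/2$. The Cauchy–Schwarz inequality for the kernel, applied to $w$ and the counting measure of the points, gives
$$\Delta^2\le(1+Z/2)\sum_{r,t}e^{-|z_t-z_r|}.$$
The sum over $r\le t$ is at least half of the full sum. $\square$

**Proof of Proposition 1.** Choose an integer $L\to\infty$ so slowly that $L^3\le\min\{K,S\}$ and $2^LL^3v\le\omega$. Then $\ell=K/v^2\ge L^3$. Put $\Delta:=\lceil\ell/L\rceil$.

*The environment.* We draw a Bernoulli environment at random, independently of the learner. It consists of $S':=\lfloor(1-3/L)S\rfloor$ stages, grouped into cycles of $L$ stages.

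At the start of a cycle, $d=L^2v$, arm $1$ has mean $1/2+d$, and all other arms have mean $1/2$. Call an arm *fresh* if its mean at the start of the current stage is $1/2$. There are always at least $K-L$ fresh arms.

In each stage we draw a uniformly random fresh arm and an independent time $\tau\ge1$ with $\mathbb P(\tau>t)=(1-1/\ell)^t$. From round $\tau$ of the stage onward, the chosen arm has mean $1/2+2d$. The stage ends after its round $\tau+\Delta-1$. Within a cycle, the next stage uses $2d$ in place of $d$. After the last stage the means stay constant.

All gaps are at most $2^LL^2v\le\omega/L$. The mean vector changes at most $S'(1+1/L)\le S-1$ times. Thus every realization, truncated at time $T$, is admissible for $V^{\rm ps}(\omega)$.

The total length of the stages has mean at most $(1-2/L)T$ and variance at most $S\ell^2=T^2/S$. Also $L^2\Delta\le T/L$ eventually. By Chebyshev's inequality, with probability at least $1-L^2/S\to1$, every stage starts with at least $L^2\Delta$ rounds remaining.

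The regret in each round is nonnegative. It therefore suffices to show that a stage starting with that many rounds left has conditional expected regret at least $(1-o(1))\sqrt{K\ell/2}$, uniformly in the past.

*The probability of missing the change.* Condition on the past and number the rounds from the start of the stage. Let $\mathbb P_0$ be the law of play if no further change ever occurs. Let $\mathbb P_{r,j}$ be the law if the fresh arm $j$ rises in round $r$. Put
$$n_{t,j}:=\mathbb P_0(A_t=j),\qquad n_t:=\sum_{j\text{ fresh}}n_{t,j},$$
$$I:=\mathrm{kl}\big(\tfrac12,\tfrac12+2d\big)=-\tfrac12\log(1-16d^2)=(8+o(1))d^2.$$
For $r\le t\le r+\Delta-1$, the chain rule and data processing for relative entropy (see Garivier et al., 2019) give
$$\mathrm{kl}\big(\mathbb P_0(A_t\ne j),\ \mathbb P_{r,j}(A_t\ne j)\big)\le I\sum_{r\le u<t}n_{u,j}.$$
We have $\mathrm{kl}(p,p')\ge p\log(1/p')-h(p)$, where $h$ is the binary entropy. Consequently, if $n_{t,j}\le1/L$,
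$$\mathbb P_{r,j}(A_t\ne j)\ge\exp\Big(-\frac{h(1/L)+I\sum_{r\le u<t}n_{u,j}}{1-1/L}\Big).$$
At least $K-2L$ fresh arms satisfy $n_{t,j}\le1/L$. Applying Jensen's inequality over these arms, the average of $\mathbb P_{r,j}(A_t\neq j)$ over all fresh $j$ is at least
$$(1-o(1))\,e^{-(z_t-z_r)},\qquad\text{where}\quad z_t:=\theta\sum_{u<t}n_u,\quad \theta:=\frac{I}{(K-2L)(1-1/L)}=(8+o(1))\frac{d^2}K. \tag{A-1}$$

*The cost of a stage.* Before the change, play follows $\mathbb P_0$ and each pull of a fresh arm costs $d$. After the change, each round in which the risen arm is not pulled costs at least $d$.

For $0\le k<L^2$, let
$$\mathcal B_k:=\{k\Delta+1,\dots,(k+1)\Delta\},\qquad w_k:=(1-1/\ell)^{(k+1)\Delta},\qquad Z_k:=\theta\sum_{t\in\mathcal B_k}n_t.$$
For $t\in\mathcal B_k$ we have $\mathbb P(\tau>t)\ge w_k$ and $\mathbb P(\tau=t)\ge w_k/\ell$. If $\tau\in\mathcal B_k$, the remainder of $\mathcal B_k$ belongs to the stage. By (A-1) and Lemma 3, the expected regret of the stage within $\mathcal B_k$ is at least
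$$(1-o(1))\,d\,w_k\Big[\frac{Z_k}\theta+\frac{\Delta^2}{\ell(2+Z_k)}\Big]\ \ge\ (1-o(1))\,d\,w_k\Big[\frac{2\Delta}{\sqrt{\theta\ell}}-\frac2\theta\Big].$$
The inequality here is the arithmetic–geometric mean inequality in the variable $2+Z_k$.

In the last bracket, the ratio of the second term to the first is at most $L/\sqrt{\theta\ell}=O(Lv/d)=O(1/L)$. Moreover $\sum_{k<L^2}\Delta w_k=(1-o(1))\ell$. The stage therefore costs at least
$$(1-o(1))\,2d\sqrt{\ell/\theta}=(1-o(1))\sqrt{K\ell/2}.$$
Summing over the $S'$ stages bounds the average regret over our random environment. For each policy, some realization has regret at least this average. $\square$

**Proof of Lemma 1.** Suppose the tracker is served and draws $j$. The normalizer $Z:=\sum_kw_k$ satisfies
$$Z=1-\frac{p_j\beta\Lambda}{p_j+\beta\Lambda}\le\min\Big\{1,\ 1-\beta\Lambda+\frac{\beta^2}{p_j}\Big\},$$
and $p_i/w_i=1+\mathbf 1\{j=i\}\beta\Lambda/p_i$. Write $g_u:=\langle p_u,l_u\rangle-l_{u,i}$. Averaging over $j$ and $\Lambda$ in round $u$ gives
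$$\mathbb E[Zp_i/w_i]\le\mathbb E[Z]+\beta l_{u,i}\le1-\beta g_u+N\beta^2.$$
The updated probability of $i$ is at least $(1-1/W)w_i/Z$. Including the possibility that the tracker is not served, we obtain
$$\mathbb E\Big[\frac{p_{u,i}}{p_{u+1,i}}\,\Big|\,\text{past}\Big]\le\Big(1-\frac1W\Big)^{-1}\exp\big(-\varepsilon\beta g_u+\varepsilon N\beta^2\big).$$
It follows that
$$\frac{p_{r,i}}{p_{t+1,i}}\Big(1-\frac1W\Big)^{t-r+1}\exp\Big(\sum_{u=r}^t\big(\varepsilon\beta g_u-\varepsilon N\beta^2\big)\Big),$$
stopped at the end of the run, is a nonnegative supermartingale with initial value $1$.

The factors in front of the exponential have product at least $1/(4NW)\ge\ell^{-4}$. By Ville's inequality, the supermartingale stays below $\ell^4$ with probability at least $1-\ell^{-4}$. On that event,
$$\sum_{u=r}^tg_u\le N\beta W+\frac{8\log\ell}{\varepsilon\beta}=9\sqrt{\frac{NW\log\ell}\varepsilon}\le13\,\alpha^{-3}\sqrt{N\ell},$$
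where we used $W\le2\ell/\alpha$. $\square$

**Proof of Lemma 2.** We account for all changes in the total credit.

*Trials and narrow rounds.* Ignoring the positive part in the trial update, their conditional expected contribution in round $t$ is $\eta\sum_jc_{t,j}(y_{t,j}-b_t)$.

*Grants and truncation.* A grant adds $B\eta$. Taking the positive part adds at most $\eta/2$, and does so only when a positive credit becomes zero. A zero credit can become positive only through a grant, so truncations are no more numerous than grants. Together they add at most $Kq(B+\frac12)\eta T=\eta\sqrt\Gamma\,vT$ in expectation.

*Levies.* A levy imposed when $C\ge1-6\varepsilon$ removes at least $\varepsilon(1-6\varepsilon)\ge(1-7\varepsilon)\eta\lambda$. Since $\pi(1-6\varepsilon)=1/\ell$, the expected number of other levies is at most $T/\ell$. As $\lambda\le2\varepsilon/\eta=2\alpha^6U$, their expected total size is at most $2\alpha^6vT$.

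*Admissions.* Each admission removes at least $\delta$.

The total credit starts at zero and ends nonnegative. Adding the four contributions and dividing by $\eta$ proves the lemma. $\square$

**Proof of Proposition 2.** Condition on the history before the piece. Number its rounds $1,\dots,t_*$, where $t_*\le W$ is random. Write $y_t:=y_{t,i}$ and
$$G(t):=\sum_{r\le t}(y_r-b_r),\qquad Q(t):=\lambda\cdot\#\{\text{levies in rounds }1,\dots,t\},\qquad D(t):=G(t)-Q(t).$$

*Step 1: Reduction to the time before admission.* Let $\tau$ be the first round of the piece in which $i$ is admitted, or $t_*$ if there is none. We apply Lemma 1 three times:

- to the wide tracker and arm $i$, from round $1$;
- to the narrow tracker and expert $0$, from round $1$;
- if $\tau<t_*$, to the narrow tracker and the slot just given to $i$, from round $\tau+1$.

The bound is $13\alpha^{-3}U$ for the wide tracker. It is at most $19\alpha U$ for the narrow tracker, because $n+1\le2\alpha^8K$. Thus, with probability at least $1-3\ell^{-4}$,
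$$G(\tau)\le H\qquad\text{and}\qquad G(t_*)-G(\tau)\le19\alpha U.$$
On this event,
$$(G-\min\{Q,H\})^+\le19\alpha U+D(\tau)^+\,\mathbf 1\{Q(\tau)\le H\}.$$
Off this event, the left side is at most $W$.

For $z\ge0$, let $m=m(z)$ be the first round of the piece with $D(m)>z$. Define
$$F_z:=\{m\text{ exists},\ Q(m)\le H,\ i\text{ is not admitted in rounds }1,\dots,m\}.$$
The process $D$ rises by at most $1$ per round. Hence $D(\tau)>z+1$ and $Q(\tau)\le H$ together imply $F_z$, and so
$$\mathbb E\big[(G-\min\{Q,H\})^+\big]\le O(\alpha U)+\int_0^W\mathbb P(F_z)\,dz. \tag{A-2}$$

*Step 2: Decoupling the credit of arm $i$.* Consider a modified system, with law $\widetilde{\mathbb P}$, which starts the piece in the same state. It differs from the actual system in two ways:

- The levy probability is $\pi(C-c_i)$ instead of $\pi(C)$.
- An admission of $i$ resets $c_i$, but it neither fills a slot nor counts toward the end of the season.

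The argument for (2) shows that each round of the modified system starts with $C-c_i\le1-5\varepsilon$ and $c_i<\delta$. Its mode probabilities are therefore well defined.

Until $i$ is admitted, the two systems differ only in their levy probabilities. In a round in which $i$ is not admitted, we have $c_i\le2\delta$ at the levy step. A levy in that round is then at most $e^{2\delta/\alpha^5}=e^{2\alpha^{10}}$ times as likely under $\mathbb P$ as under $\widetilde{\mathbb P}$. Since $\pi$ is increasing, the absence of a levy is no more likely under $\mathbb P$.

On $F_z$ there are at most $H/\lambda\le H\eta/\varepsilon=14\alpha^{-9}$ levies up to round $m$. Multiplying the likelihood ratios through round $m$ gives
$$\mathbb P(F_z)\le e^{28\alpha}\,\widetilde{\mathbb P}(F_z). \tag{A-3}$$

We now work under $\widetilde{\mathbb P}$. Call a round *free* if its mode is a trial of $i$, a grant to $i$, or idle. Let $\mathcal E$ record which rounds are free, the modes and observations of all other rounds, and all levies.

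The record $\mathcal E$ determines both trackers, the shortlist, the credits of the other arms, the process $D$ and the length of the piece. Given the entire past, round $t$ is free with probability
$$f_t:=1-2\varepsilon-(K-1)q-\sum_{j\ne i}c_{t,j}\ \ge\ 2\varepsilon.$$
This probability, like every other transition probability of $\mathcal E$, depends only on the past of $\mathcal E$. Here we use that the reward distributions are fixed in advance. We may therefore generate $\mathcal E$ for the whole piece first, and generate the credit of $i$ afterwards.

Define the following functions of $\mathcal E$:
$$\rho_t:=\frac{\mathbf 1\{t\text{ is free}\}}{f_t},\qquad \hat b_t:=\frac{Y_t\,\mathbf 1\{t\text{ is narrow}\}}\varepsilon,\qquad \kappa_t:=(1-\eta\hat b_t)(1-\varepsilon)^{\mathbf 1\{\text{levy in round }t\}}.$$
Both $\rho_t$ and $|\hat b_t|$ are at most $1/(2\varepsilon)$, and at most one of them is nonzero. Also $1-2\varepsilon\le\kappa_t\le1+\eta/\varepsilon$.

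Given $\mathcal E$, if arm $i$ starts round $t$ with credit $c$, its credit just before the admission step is $\kappa_t\tilde c$, where
$$\tilde c=\begin{cases}(c+\eta Y)^+&\text{with probability }\rho_tc,\\ c+B\eta&\text{with probability }\rho_tq,\\ c&\text{otherwise.}\end{cases} \tag{A-4}$$
In the first case, $Y\in[-\frac12,\frac12]$ is an independent draw with mean $y_t$.

*Step 3: Regular records.* Call $\mathcal E$ *regular* if, for all rounds $r\le t$ of the piece,
$$\sum_{u=1}^t(\rho_uy_u-\hat b_u)\ge G(t)-\alpha U, \tag{A-5}$$
$$\sum_{u=r}^t(\rho_uy_u-\hat b_u-1.05\,\omega\rho_u)\le0.01/\eta. \tag{A-6}$$

The conditional means of $\rho_u$ and $\hat b_u$ are $1$ and $b_u$. Each summand in (A-5) lies in an interval of length $1/\varepsilon$. By the maximal Azuma–Hoeffding inequality, (A-5) fails with probability at most
$$\exp(-2\alpha^2U^2\varepsilon^2/W)\le\exp(-\alpha^{11}K)\le\exp(-\alpha^{-15}).$$

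Each summand in (A-6) has absolute value at most $1/\varepsilon$. Its conditional mean is at most $-0.05\,\omega$, because $b_u$ is an average of centered arm means and so $y_u-b_u\le\omega$. By Hoeffding's lemma, the exponential of $0.1\,\omega\varepsilon^2$ times the partial sum is a supermartingale. By Ville's inequality and a union bound over $r$, (A-6) fails with probability at most
$$W\exp(-0.001\,\omega\varepsilon^2/\eta)\le W\exp(-0.001\,\alpha^{-16}).$$
Hence $\mathcal E$ is regular with probability at least $1-\ell^{-4}$.

*Step 4: A backward recursion.* Fix a regular record for which $m$ exists. Define, for $t=m,m-1,\dots,1$,
$$u_{m+1}:=\frac{\alpha\eta}\delta,\qquad x_t:=\kappa_tu_{t+1},\qquad u_t:=x_t\big(1+\eta\rho_t(y_t-\chi x_t)\big). \tag{A-7}$$
We claim that $0<u_t\le0.99\,\bar x$ for all $t$. This implies $0<x_t\le\bar x$.

By (1), $u_{m+1}\le\alpha^{10}\bar x$. Whenever $0<x_t\le\bar x$, we have $|\eta\rho_t(y_t-\chi x_t)|\le\eta/\varepsilon$. Thus $u_t>0$ and
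$$\log\frac{u_t}{u_{t+1}}\le\eta\big(\rho_ty_t-\hat b_t-\rho_t\chi x_t\big)\le\frac\eta\varepsilon. \tag{A-8}$$

Suppose the claim fails, and let $t$ be the largest index with $u_t>0.99\,\bar x$. Let $t'>t$ be the smallest index with $u_{t'}<0.97\,\bar x$. For $t\le r\le t'-2$ we have $u_{r+1}\ge0.97\,\bar x$, so (1) gives
$$\chi x_r\ge(1-2\varepsilon)(0.97)(1.09)\,\omega\ge1.05\,\omega.$$
Sum the first inequality of (A-8) over these $r$ and apply (A-6). Use the second inequality of (A-8) for $r=t'-1$. We obtain
$$u_t\le0.97\,\bar x\,e^{0.01+\eta/\varepsilon}<0.99\,\bar x,$$
a contradiction. This proves the claim.

Next we bound the same telescoping sum from below. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\log\frac{u_1}{u_{m+1}}\ge\eta\sum_{t\le m}(\rho_ty_t-\hat b_t)-\eta Q(m)-\eta\chi\sum_{t\le m}\rho_tx_t-W\frac{\eta^2}{\varepsilon^2}.$$
The left side is at most $\log(4\alpha^{16}U)\le\log\ell=\eta\alpha U$. Also $W\eta/\varepsilon^2\le2\alpha^{15}U\le\alpha U$. Together with (A-5) and $D(m)>z$, this yields
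$$\chi\sum_{t\le m}\rho_tx_t\ge z-3\alpha U. \tag{A-9}$$

*Step 5: The probability of no admission.* The function $(e^s-1-s)/s^2$ is increasing. For $0<x\le\bar x$ and $|Y|\le1/2$, it follows that $e^{-xY}\le1-xY+\chi x^2$. By (A-4) and (A-7), for $0\le c<\delta$,
$$\begin{aligned}
\widetilde{\mathbb E}\big[e^{-u_{t+1}\kappa_t\tilde c/\eta}\,\big|\,\mathcal E,c\big]
&\le e^{-x_tc/\eta}\Big[1-\rho_tc\,x_t(y_t-\chi x_t)-\rho_tq\big(1-e^{-Bx_t}\big)\Big]\\
&\le e^{-u_tc/\eta}\exp\Big(-\rho_tq\big(1-e^{-Bx_t}\big)\Big).
\end{aligned}$$

Iterate this inequality for $t=m,\dots,1$, discarding the paths on which $i$ is admitted. On the remaining paths, the credit $c$ after round $m$ is below $\delta$, so $e^{-u_{m+1}c/\eta}\ge e^{-\alpha}$. The initial credit is nonnegative. Therefore
$$\widetilde{\mathbb P}(F_z\mid\mathcal E)\le e^{\alpha}\exp\Big(-q\sum_{t\le m}\rho_t\big(1-e^{-Bx_t}\big)\Big).$$

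By concavity, $1-e^{-Bx_t}\ge(x_t/\bar x)(1-e^{-B\bar x})$. The definitions of $q$ and $\Gamma$ give
$$\frac{q\,(1-e^{-B\bar x})}{\chi\bar x}=\frac1{\sqrt\Gamma\,U}.$$
Combining these facts with (A-9), Step 3 and (A-3), we obtain
$$\mathbb P(F_z)\le e^{28\alpha}\Big[\ell^{-4}+e^{\alpha}\exp\Big(-\frac{z-3\alpha U}{\sqrt\Gamma\,U}\Big)\Big].$$
The integral of the right side over $[0,W]$ is at most $(\sqrt\Gamma+O(\alpha))U$. Substituting into (A-2) completes the proof. $\square$

**Proof of Theorem 2.** Fix a comparator and let $J$ be the number of pieces. Each end of a season adds at most one piece, and a completed season has $W$ rounds or at least $n$ admissions. Hence
$$J\le S+\frac TW+\frac Mn\le(1+\alpha)S+\frac Mn.$$

For piece $k$, with comparator arm $i$, let $G_k$ and $Q_k$ be as in Proposition 2. Let $G_k'$ be the sum of $y_{t,i}-a_t$ over the piece. By (3) and Lemma 2, the regret against the comparator is at most
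$$\big(\sqrt\Gamma+2\alpha^6\big)vT+\mathbb E\sum_{k=1}^JX_k-\frac\delta\eta\,\mathbb E\,M,$$
where $X_k:=(1-\varepsilon)G_k+\varepsilon G_k'-(1-7\varepsilon)Q_k$. We have
$$X_k\le(G_k-\min\{Q_k,H\})^++7\varepsilon H+\varepsilon G'_k.$$
Here $7\varepsilon H=98\alpha U$. By Lemma 1, the conditional mean of $\varepsilon G_k'$ is at most $\varepsilon(13\alpha^{-3}U+W\ell^{-4})=O(\alpha U)$. Proposition 2 then shows that, given the history before piece $k$, the conditional mean of $X_k$ is at most a number
$$\bar U=\big(\sqrt\Gamma+O(\alpha)\big)U.$$

Whether a piece starts in a given round is determined by the history before that round. It follows that
$$\mathbb E\sum_{k=1}^JX_k\le\bar U\,\mathbb E\,J\le(1+\alpha)S\bar U+\frac{\bar U}n\,\mathbb E\,M.$$
Since $\bar U/n=O(\alpha^{18}U)$ and $\delta/\eta=\alpha^{17}U$, the terms involving $\mathbb E\,M$ have a nonpositive sum. The regret is therefore at most
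$$\big(\sqrt\Gamma+O(\alpha)\big)(vT+SU)=\big(2\sqrt\Gamma+O(\alpha)\big)\sqrt{SKT}.\qquad\square$$

**Proof of Theorem 1.** Assumption 1 implies $K\to\infty$ and $v\to0$. Proposition 1 therefore gives the lower bounds in both parts.

For part (i), Assumption 2 gives $\omega\ge v$ eventually, and $2\sqrt\Gamma\to2\sqrt{1/8}=1/\sqrt2$. For part (ii), $\omega=1$ gives $2\sqrt\Gamma<2\sqrt{1.27}<2.26$. In both cases the upper bound follows from Theorem 2. $\square$
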